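# Counting Subgraphs on Long Walks: Window Thresholds for NeuralWalker with the Complete Walk Set

Claude

*Autonomous unpublished manuscript*

## Abstract

NeuralWalker runs a sequence model along walks of length $\ell$ and records equality and adjacency between walk nodes within a window of size $s$. Its expressivity theorem takes $s=\ell$ and covers subgraphs on $\lfloor \ell/2\rfloor+1$ nodes. We determine how far this guarantee can be raised. We keep its idealization: the model receives all walks, backtracking is allowed, and the layer functions are unrestricted.

(1) For $\ell\ge 6s$, the model counts the induced copies of a pattern if and only if the pattern has at most $s+1$ nodes. No walk length or depth does better.

(2) For $s=\ell\ge4$, it counts all patterns on at most $k$ nodes if and only if $k\le\lfloor\ell/2\rfloor+3$.

(3) Given enough walk length and depth, window $10c$ counts homomorphisms from every graph with no cycle longer than $c$, whatever its size. Window $c-2$ does not suffice. For $c\ge 4$, neither does any fixed window combined with a fixed receptive field.

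The upper bounds come from two structural theorems about walks that revisit nodes quickly. The lower bounds are explicit pairs of graphs.

## 1 Introduction

Walk-based networks turn a graph into sequences. CRaWl [18] annotates each position of a walk with its equalities and adjacencies to the previous $s$ positions, and processes the result by convolutions. NeuralWalker, due to Chen, Schulz and Borgwardt [5], replaces the convolutions by a long-range sequence model and adds message passing. Its authors prove that, with the complete walk set and $s=\ell$, it is more expressive than 1-WL and than the test that compares subgraphs on $\lfloor\ell/2\rfloor+1$ nodes [5, Thm. 4.4].

That proof fits a whole traversal of the subgraph inside one window. The architecture, however, is designed for walks much longer than the window. Its experiments use pairs such as $(s,\ell)=(8,50)$, $(16,100)$ and $(32,200)$. Structural information then arrives only at short range, and it is not clear what a long-range sequence model can make of it.

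We show that it can make a good deal of it. A walk keeps track of a node for as long as it returns to that node every $s$ steps. It can therefore circle one part of a pattern repeatedly and inspect the rest piece by piece. The combinatorial problem is to schedule these laps without ever losing a node that is still needed.

Our contributions, all in the idealized model of Section 3, are the following. i) We find the exact size $s+1$ of the induced subgraphs that window $s$ can count. This is about twice the earlier guarantee for the same window, and walks of length $6s$ attain it. ii) We show that, as a function of walk length, the earlier guarantee can be raised by exactly two nodes when $\ell\ge4$. iii) We show that the window needed to count homomorphisms from all graphs of circumference at most $c$ is $\Theta(c)$. iv) For classes of patterns closed under subgraphs, we identify what the long-range sequence model adds. A bounded receptive field handles bounded block size, and an unbounded one handles bounded circumference.

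## 2 Related Work

**Walk-based networks.** Identity encodings go back to the anonymous walks of Micali and Zhu [13]. One CRaWl window describes the subgraph induced by $s+1$ consecutive positions [18]. It can display a pattern on $s+1$ nodes only if that pattern has a Hamiltonian path. Kim et al. [9] obtain universality from walks that cover the graph and record identities at unlimited range. Ito et al. [8] compare walk models with color refinement. Tichelman et al. [17] extract node identifiers from a finite sample of walks, an effect that is absent for the complete walk set.

**Counting as a measure of expressivity.** Subgraph counts [6] and homomorphism counts [19] are standard measures of the power of graph networks. The closest result to ours on circumference is by Paolino et al. [15]. Their path-based $r$-loopy test counts homomorphisms from cactus graphs with cycles of length at most $r+2$, and from certain extensions with chords. We place no restriction on how the cycles overlap. Gluing rooted counts at single nodes is a known technique, used for example by Barceló et al. [1].

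Our lower bounds use the graphs of Cai, Fürer and Immerman [4], their idea of moving a twist away from the observer, and Roberson's analysis of homomorphisms into such graphs [16]. Analogous lower bounds for the WL hierarchy appear in [10, 14].

**Circumference and depth.** Marshall and Wood [12] show that depth-first search trees of a 2-connected graph of circumference $c$ have height at most $\lfloor c/2\rfloor(c-1)$. In our setting this would give a quadratic window. Briański et al. [2] prove that the treedepth is at most $c$. The ancestors of a node in their elimination tree need not induce a connected graph, so their bound does not give a short walk through those ancestors. We prove a linear bound with connected ancestor sets. From [2] we borrow the idea of examining the blocks that remain after one end of a path is deleted. We also use the classical argument, going back to Dirac [7], that routes a path through half of a cycle.

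## 3 The Model

### 3.1 Notation

Graphs are finite and simple, and $|F|$ is the number of nodes of $F$. Input graphs have no isolated nodes, and patterns have no attributes. The degree of $v$ is $d(v)$. A graph is *biconnected* if it is 2-connected or a single edge, and a *block* is a maximal biconnected subgraph. The *circumference* $\operatorname{circ}(F)$ is the length of a longest cycle, or $0$ for a forest.

We write $\hom(H,G)$ for the number of homomorphisms from $H$ to $G$, and $\operatorname{ind}(H,G)$ for the number of induced copies. We use the following standard consequence of inclusion–exclusion and Möbius inversion [11, Ch. 5].

**Fact 3.1.** As $H$ ranges over graphs with at most $k$ nodes, the functions $\hom(H,\cdot)$ and $\operatorname{ind}(H,\cdot)$ span the same space. If $|H|=k$, the coefficient of $\hom(K_k,\cdot)$ in the expansion of $\operatorname{ind}(H,\cdot)$ is $\pm1/|\operatorname{Aut}(H)|$.

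### 3.2 Architecture

Fix $s,\ell\ge1$, and let $h$ be the current node embedding. For a walk $W=(w_0,\dots,w_\ell)$, row $i$ of the feature matrix $X_W$ contains $h(w_i)$. For each $1\le j\le\min(i,s)$, it also contains the indicators of $w_i=w_{i-j}$ and of $w_iw_{i-j}\in E(G)$.

A *layer* applies a sequence model $f$ to each $X_W$ and averages at the nodes:

$$
a(v)=\frac1{N(v)}\sum_{W}\omega(W)\sum_{i:\,w_i=v}f(X_W)[i],\qquad N(v)=\sum_W\omega(W)\,\#\{i:w_i=v\}. \tag{1}
$$

The sums run over all walks of length $\ell$. The weight $\omega(W)=1$ gives the complete walk set of [5]. The weight $\omega(W)=\prod_{j<\ell}1/d(w_j)$ gives the limit of infinitely many simple random walks with uniform start. Our results hold for both weights.

The layer appends $a(v)$ to $h(v)$ and performs a local message-passing step. It may then perform a global step, which updates each node from its own embedding and the multiset of all embeddings. An *$(s,\ell)$-network* is a finite stack of layers followed by a function of the multiset of final embeddings. It *computes* a graph parameter if its output equals that parameter on every input.

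As in the expressivity theory of [5], the widths and the maps inside the network are unrestricted. The maps we construct are continuous near the values at which they are evaluated. On graphs of bounded order, universal approximators therefore realize them to any accuracy.

A network has *receptive field $R$* if each output $f(X)[i]$ depends only on a fixed interval of at most $R$ rows that contains row $i$. Convolutional sequence models have this form. If no receptive field is specified, we take $R=\ell+1$.

## 4 Theoretical Results

All proofs are in the appendix. We begin with the object behind the upper bounds.

**Definition 4.1 (Trace).** An *$s$-trace* of a connected graph $F$ is a walk in $F$ that visits every node and satisfies:

- **(T1)** consecutive visits to the same node are at most $s$ steps apart;
- **(T2)** for every edge $uv$, some visit to $u$ and some visit to $v$ are at most $s$ steps apart.

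A trace lets a network verify a homomorphism from $F$ using only tests inside the window. For example, let $K_{2,t}$ have hubs $a,b$ and middle nodes $x_1,\dots,x_t$. The walk $a,x_1,b,x_2,a,x_3,b,\dots$ is a 4-trace for every $t$.

**Theorem 4.2 (Existence of traces).**

(a) Every connected graph on $k\ge2$ nodes has a $(k-1)$-trace of length at most $6k-8$.

(b) Every 2-connected graph $F$ of circumference $c$ has a $10c$-trace of length at most $20c|F|$.

Part (a) circles at most two cycles and spreads the remaining nodes over at most six laps. Part (b) rests on an elimination tree of height $5c$ in which every ancestor set is connected.

**Theorem 4.3 (Window threshold).** Let $s\ge1$.

(a) If $\ell\ge6s$, a two-layer $(s,\ell)$-network computes $\operatorname{ind}(H,\cdot)$ for all $H$ with at most $s+1$ nodes.

(b) For every $k\ge s+2$ there are two graphs on which all networks with window $s$ agree, at every walk length and depth, although $\operatorname{ind}(H,\cdot)$ differs on them for every $H$ with $k$ nodes.

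With window 8, the guarantee of [5] covers 5 nodes. The exact limit is 9, and it is reached by $\ell=48$. The three pairs $(s,\ell)$ quoted in the introduction all satisfy $\ell\ge6s$.

**Theorem 4.4 (Length threshold).** Let $s\ge\ell\ge4$. Then $(s,\ell)$-networks compute $\operatorname{ind}(H,\cdot)$ for all $H$ with at most $k$ nodes if and only if $k\le\lfloor\ell/2\rfloor+3$.

The factor $1/2$ in the earlier guarantee is thus unavoidable for the walk length, but can be removed for the window. For homomorphism counts, a fixed window reaches patterns of unbounded size.

**Theorem 4.5 (Circumference).** Let $c\ge3$.

(a) Suppose $F$ has no cycle longer than $c$ and no block with more than $b$ nodes. If $s\ge10c$ and $\ell\ge20cb$, some $(s,\ell)$-network computes $\hom(F,\cdot)$.

(b) If $s\le c-2$, no network with window $s$ computes $\hom(C_c,\cdot)$.

The last theorem isolates the role of the long-range sequence model. In it, the depth and the walk length may depend on the pattern.

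**Theorem 4.6 (Short and long range).** Let $\mathcal C$ be a class of graphs closed under taking subgraphs.

(a) A fixed window suffices to compute $\hom(F,\cdot)$ for every $F\in\mathcal C$ if and only if $\mathcal C$ has bounded circumference. If the longest cycle in $\mathcal C$ has length $c\ge3$, the least such window lies between $c-1$ and $10c$.

(b) A fixed window together with a fixed receptive field suffices if and only if the blocks of the graphs in $\mathcal C$ have bounded size.

For instance, window 4 with a long-range sequence model computes $\hom(K_{2,t},\cdot)$ for every $t$. A network with window $s$ and receptive field $R$ fails for every $t\ge2$ with $t+2>R+s$, at any depth and even with global message passing.

## 5 Conclusion

With the complete walk set, NeuralWalker counts induced subgraphs on exactly as many nodes as one window spans, provided its walks are six windows long. Longer walks do not raise this limit. They do give homomorphism counts of arbitrarily large 2-connected patterns with short cycles, which bounded receptive fields cannot provide.

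**Limitations.** These are statements about expressivity. They give no bound on the number of sampled walks or on training. The upper bounds use backtracking, as the theory of [5] does, whereas its implementation samples non-backtracking walks. The lower bounds also hold for non-backtracking walks (Remark D.3). We have not determined the best constant in Theorem 4.5, or the exact threshold for induced subgraphs throughout the range $s<\ell<6s$.

# Appendix

Section A turns traces into networks. Sections B and C prove the two parts of Theorem 4.2. Section D constructs the indistinguishable pairs, and Section E derives Theorems 4.3–4.6.

## A From Traces to Networks

**Lemma A.1.** If every block of $F$ has an $s$-trace of length at most $\ell$, some $(s,\ell)$-network computes $\hom(F,\cdot)$. If every component of $F$ has such a trace, a two-layer network does.

*Proof.* The first layer stores $d(v)$ by message passing. Let $B$ be a connected graph with a root $r$ and an $s$-trace $(u_0,\dots,u_m)$, where $m\le\ell$. For each $u\in V(B)$, let $\varphi_u(w)$ be a function of the current embedding of $w$. We claim that one layer computes

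$$
\Phi(v)=\sum_{\psi\in\operatorname{Hom}(B,G),\ \psi(r)=v}\ \prod_{u\in V(B)}\varphi_u(\psi(u)). \tag{2}
$$

Call a walk $(w_0,\dots,w_m)$ in $G$ *consistent* if, whenever $|i-j|\le s$,

- $u_i=u_j$ implies $w_i=w_j$, and
- $u_iu_j\in E(B)$ implies $w_iw_j\in E(G)$.

Consistency can be read from $X_W$. For a consistent walk, the map $u_i\mapsto w_i$ is well defined by (T1) and is a homomorphism by (T2). Conversely, every homomorphism gives one consistent walk.

For each $u$, fix a position $i(u)$ at which the trace visits $u$. Let one channel of $f(X_W)$ vanish except at position $i(r)$, where it equals

$$
\frac{\mathbf 1[(w_0,\dots,w_m)\text{ is consistent}]}{\omega(W)}\ \prod_u\varphi_u(w_{i(u)})\ \prod_{j=m}^{\ell-1}\frac1{d(w_j)}.
$$

The last product sums to 1 over all extensions of $(w_0,\dots,w_m)$ to length $\ell$. Hence (1) returns $\Phi(v)/N(v)$. The same construction for the one-node pattern, with $\varphi=1$, returns $1/N(v)$ in a second channel. The node update takes the quotient, which proves the claim.

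Taking all $\varphi_u=1$ and summing over $v$ gives $\hom(B,G)$. Homomorphism counts multiply over components, so the second statement follows.

For the first statement, root each component of $F$ at a node. Let $F_u$ be the union of all blocks hanging below $u$, or just $u$ if there are none. Let $\varphi_u(v)$ count the homomorphisms from $F_u$ that send $u$ to $v$. Then $\varphi_u$ is a product of expressions (2), one for each block immediately below $u$. Each is rooted at $u$, with weight 1 at $u$ and weight $\varphi_{u'}$ at every other node $u'$. We compute these functions from the leaves upward, and sum at the roots. ∎

## B Traces with Window $k-1$

*Proof of Theorem 4.2(a).* A Hamiltonian path is a $(k-1)$-trace, so assume that $F$ has none. Then $k\ge4$.

A *ring* is a cycle, or an edge viewed as a closed walk of length 2. Every ring has at most $k-2$ nodes, since a cycle on at least $k-1$ nodes would give a Hamiltonian path.

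**Laps.** Fix a ring $C$, a direction on it, and a base node $p$. For each component $D$ of $F-C$, choose an *anchor* on $C$ adjacent to $D$. The *detour* for $D$ steps from the anchor into $D$, goes around a spanning tree of $D$, and steps back. Its length is $2|D|$.

For a set $\mathcal A$ of components, let $\|\mathcal A\|$ be their total number of nodes. The *lap* $L(C,\mathcal A)$ goes once around $C$ from $p$ and takes the detour for each member of $\mathcal A$ at its anchor. Detours anchored at $p$ come first. The lap has length $|C|+2\|\mathcal A\|$.

**Choosing two rings.** Call a component $D$ of $F-C$ *large* if $|C|+2|D|\ge k$. Suppose first that some ring has a large component, and choose such a pair $(C,D)$ with $|D|$ minimum. Let $\mathcal A$ be the set of the other components of $F-C$. Then

$$
|C|+2\|\mathcal A\|=2k-(|C|+2|D|)\le k. \tag{3}
$$

Define a second ring $C'$ as follows.

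- If $D$ has only one neighbor $p$ on $C$, let $C'$ be an edge from $p$ into $D$.
- Otherwise, let $p$ be a neighbor of $D$ on $C$, and let $q$ be the next one along $C$. Obtain $C'$ by replacing the arc from $p$ to $q$ with a path whose interior is nonempty and lies in $D$.

In both cases $C'$ meets $D$ and contains all neighbors of $D$. Use $p$ as the base node of both rings.

Let $\mathcal B$ be the set of components of $D-C'$. These are components of $F-C'$, and they are smaller than $D$. By minimality, none of them is large for $C'$.

**Grouping the detours.** Order $\mathcal B$ by the position of the anchors along $C'$. Cut this list greedily into consecutive groups $\mathcal B_1,\dots,\mathcal B_g$, each as long as possible subject to

$$
|C'|+2\|\mathcal B_i\|\le k-1. \tag{4}
$$

If $\mathcal B$ is empty, use one empty group. Any two consecutive groups together contain at least $(k-|C'|)/2$ nodes. Five groups would contain more than $k-|C'|$ nodes, so $g\le4$.

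**The trace.** Concatenate

$$
L(C,\mathcal A),\quad L(C,\emptyset),\quad L(C',\mathcal B_1),\ \dots,\ L(C',\mathcal B_g).
$$

Delete the steps of the first lap that precede its first detour. If $\mathcal A=\emptyset$, delete that lap entirely. The resulting walk visits every node. Its length is at most

$$
2|C|+4|C'|+2(k-|C'|)\le 6k-8.
$$

For (T2), the first $|C|+2\|\mathcal A\|\le k$ positions visit all of $F-D$. This handles the edges with no end in $D$. Every other edge has both ends in some lap $L(C',\mathcal B_i)$, whose length is bounded by (4).

For (T1), two visits within one detour are at most $k-2$ steps apart. Any other pair of consecutive visits is to a ring node $v$ and is one turn apart. Such a turn contains the detours of one lap anchored after $v$, and the detours of the next lap anchored before $v$. There are three cases.

1. The turn starts in the first lap. It omits the first detour, so by (3) its length is at most $k-2$.
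2. The turn starts in $L(C,\emptyset)$. For $v=p$ its length is $|C|$. For any other node on both rings, the turn follows $C'$ and has length at most $|C'|+2\|\mathcal B_1\|$.
3. The turn starts in $L(C',\mathcal B_i)$. If a member of $\mathcal B_i$ is anchored after $v$, then so are all members of the next group. Hence at most one group contributes, and (4) applies.

In each case the gap is at most $k-1$.

Finally, suppose no ring has a large component. Let $C'$ be any edge, and let $\mathcal B$ consist of all components of $F-C'$. The laps $L(C',\mathcal B_i)$ alone then form the required trace, by the same argument. ∎

## C Traces from Bounded Circumference

### C.1 A connected elimination game

The game is played on a connected graph $B$, with one node initially *occupied*. An opponent chooses a component of the unoccupied part as the *territory*. In each move we occupy a node adjacent to an occupied node. The opponent then shrinks the territory to one component of its unoccupied part. The game ends when no territory remains.

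The occupied set is always connected, and the territory is always a component of the unoccupied part. Let $p(B)$ be the least number of moves that suffices for every initial node and every opponent.

We may always pretend that some occupied nodes are free. We then play against the larger component that contains the real territory, and skip moves to nodes that are already occupied. In particular:

> **(S)** If the territory lies in a connected induced subgraph $B'$ that contains an occupied node, then $p(B')$ further moves suffice.

**Proposition C.1.** Every 2-connected graph $F$ satisfies $p(F)\le5\operatorname{circ}(F)$.

For a biconnected graph $B$, define

$$
\rho(B)=\min_{x\ne y}\ (\text{length of a longest $x$–$y$ path in }B).
$$

Let $K\subseteq B$ be biconnected, and let $x\ne y$ be nodes of $B$. By Menger's theorem there are two disjoint, possibly trivial, paths from $x$ and $y$ to $K$, each meeting $K$ only at its end. Join their ends by a longest path in $K$. Doing this for general $K$, and then for a longest cycle, gives

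$$
\rho(K)\le\rho(B),\qquad \operatorname{circ}(B)\le2\rho(B). \tag{5}
$$

We will halve $\rho$ at a cost of $O(\rho)$ moves. Fix $r>0$, and call a subgraph $K$ *heavy* if it is biconnected and $\rho(K)>r/2$.

For a node set $D$ and distinct nodes $x,y\notin D$, a subgraph $K$ of $B[D]$ is *linked to $(x,y)$ through $D$* if there are disjoint paths from $x$ and $y$ to $K$ with all their other nodes in $D$.

**Lemma C.2.** Let $D$ be a connected node set, and let $x,y\notin D$ be distinct. Suppose that:

- every $x$–$y$ path with interior in $D$ has length at most $r$;
- $D$ contains a heavy subgraph;
- every heavy subgraph in $D$ is linked to $(x,y)$ through $D$.

Then one of $x,y$ has a neighbor $v\in D$ with the following property. After that node is replaced by $v$, every heavy subgraph in $D-v$ is linked to the new pair through $D-v$.

*Proof.* Both $x$ and $y$ have neighbors in $D$. Put $J=B[D\cup\{y\}]$. Since $D$ is connected, $y$ lies in a unique block $A$ of $J$.

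Consider a heavy subgraph $K$ in $D$ that is not contained in $A$. It lies in another block of $J$, so some node $w\in A-y$ separates $K-w$ from $A-w$ in $J$. Take linking paths $P_x,P_y$ that meet $K$ only at their ends.

The path $P_y$ contains $w$, and its part after $w$ avoids $A$. The path $P_x-x$ lies in $J-w$ and ends in $K-w$, so it avoids $A$. Also, $K$ avoids $A-w$. Consequently:

> $(*)$ If the part of $P_y$ from $y$ to $w$ is replaced by any path in $A$ that ends at $w$, we still have two disjoint paths that meet $K$ only at their ends.

*Case 1: $A$ is not heavy.* By (5), no heavy subgraph is contained in $A$. Let $v$ be any neighbor of $y$ in $D$, so that $v\in A$. For each heavy $K$ in $D-v$, apply $(*)$ with a $v$–$w$ path in the connected graph $A-y$. This links $K$ to $(x,v)$ through $D-v$.

*Case 2: $A$ is heavy.* Suppose some heavy $K$ in $D$ is not contained in $A$. Apply $(*)$ with a longest $y$–$w$ path in $A$, and join the two ends by a longest path in $K$. This gives an $x$–$y$ path with interior in $D$ and length at least $\rho(A)+\rho(K)>r$, a contradiction. So all heavy subgraphs in $D$ lie in $A$.

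Take a path from $x$ through $D$ that ends at its first node $z$ in $A-y$. Let $v$ be the node after $x$ on this path. For a heavy $K$ in $D-v$, Menger's theorem gives disjoint paths in $A$ from $z$ and $y$ to $K$. Prepend the segment from $v$ to $z$. This links $K$ to $(v,y)$ through $D-v$. ∎

**Lemma C.3.** Consider the game on a 2-connected graph $B$. Suppose that distinct nodes $a,b$ are occupied and that every $a$–$b$ path has length at most $r$. Within $r/2+\operatorname{circ}(B)-1$ moves we can either end the game or confine the territory to an induced 2-connected proper subgraph $B'$ that contains an occupied node and has $\rho(B')\le r/2$.

*Proof.* We play in two phases, stopping if the game ends.

*Phase 1: removing heavy subgraphs.* Pretend that only $a$ and $b$ are occupied. We maintain two disjoint occupied paths, from $a$ to $x$ and from $b$ to $y$, with this invariant: every heavy subgraph of the pretended territory $D$ is linked to $(x,y)$ through $D$. Initially $(x,y)=(a,b)$, and Menger's theorem gives the invariant.

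Every $x$–$y$ path through $D$ extends to an $a$–$b$ path, so it has length at most $r$. While $D$ contains a heavy subgraph, occupy the node $v$ from Lemma C.2 and extend the corresponding path.

To check the invariant, let $K$ be heavy in the new territory. Its linking paths, without their first nodes, are connected to $K$ inside $D-v$. They therefore lie in the new territory.

If a heavy subgraph remains after $j$ moves, the invariant yields an $a$–$b$ path of length greater than $j+2+r/2$. Thus $j<r/2-2$, and the phase uses at most $r/2$ moves.

*Phase 2: confining the territory.* Let $D_0$ be the real territory. It contains no heavy subgraph. The graph $B-D_0$ is connected, because it consists of the occupied set and components attached to that set. Call a node of $D_0$ an *exit* if it has a neighbor outside $D_0$. Any such neighbor is occupied.

Occupy an exit $v_1$. While the territory still contains an exit, occupy a neighbor $v_{j+1}$ of $v_j$ in the territory. Such a neighbor exists, since the territory is a component of a connected set with $v_j$ removed.

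Suppose an exit remains in the territory after $j$ moves. The path $v_1\dots v_j$ extends through the territory to that exit, and closes through $B-D_0$ to a cycle of length at least $j+2$. So this phase uses at most $\operatorname{circ}(B)-1$ moves.

Let $D_1$ be the final territory. It has no exit, so all its neighbors lie on the path $v_1\dots v_j$. There are at least two of them, since a single one would separate $D_1$ from $B-D_0$. Let $P$ be the subpath between the first and last of these neighbors, and put $B'=B[D_1\cup V(P)]$.

The path $P$ and a path through $D_1$ form a cycle $Z$ in $B'$. Delete any node $z$ of $B'$. Since $B-z$ is connected, every node of $D_1-z$ has a path that avoids $z$ and first leaves $D_1$ at a node of $P-z$. Also, $Z-z$ is connected. Hence $B'-z$ is connected, and $B'$ is 2-connected.

Finally, $B'$ contains the occupied path $P$. It lies in $D_0$, so it is a proper subgraph and is not heavy. ∎

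*Proof of Proposition C.1.* We first prove $p(B)\le7\rho(B)$ for 2-connected $B$, by induction on $|B|$. Put $r=\rho(B)$, and let $a,b$ attain the minimum in its definition.

By 2-connectivity, some $a$–$b$ path contains the initial node. Occupy this path in at most $r$ moves. Then apply Lemma C.3, followed by (S) and the induction hypothesis. By (5), the total number of moves is at most

$$
r+\left(\tfrac r2+2r\right)+7\cdot\tfrac r2=7r.
$$

Now let $c=\operatorname{circ}(F)$. Let $a$ be the initial node, and occupy a neighbor $b$. Every $a$–$b$ path has length less than $c$, so Lemma C.3 applies with $r=c$. This gives

$$
p(F)\le1+\left(\tfrac c2+c-1\right)+7\cdot\tfrac c2=5c. \qquad ∎
$$

**Remark C.4.** Proposition C.1 is incompatible with a family of graphs in [3] that is stated to have contraction-depth quadratic in the circumference. To see this, contract the edge used by each move. The argument there finds an intact copy of the preceding graph after a number of contractions. As far as we can see, that does not give a lower bound, because contraction-depth is not monotone under taking subgraphs. For example, adding chords to a cycle can lower it from linear to logarithmic. Our proofs use nothing from [3].

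### C.2 From the game to a trace

*Proof of Theorem 4.2(b).* Take a strategy from Proposition C.1. A node that is occupied while outside the territory is not adjacent to that territory or to any later one. Such moves can be omitted, so assume that every move lies in the territory.

Following the strategy against all choices of the opponent gives a rooted tree $T$ on $V(F)$. The root is the initial node. The children of a node are our next moves, one in each possible next territory. This tree has three properties:

- every node has depth at most $5c$, where the root has depth 0;
- every edge of $F$ joins a node to one of its ancestors;
- every node other than the root is adjacent in $F$ to one of its ancestors.

We define a closed walk $L_v$, based at the root, for each node $v$. For the root it has length 0. For any other $v$, choose an ancestor $u$ adjacent to $v$. In the walk of the parent of $v$, replace one visit to $u$ by $u,v,u$. Then $L_v$ visits exactly $v$ and its ancestors, and has length at most $10c$.

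Traverse $T$ depth first, listing the current node at the start and after every step up or down. Concatenate the corresponding $2|F|-1$ walks $L_v$. The result has length at most $20c|F|$. Both ends of every edge occur in a common $L_v$, which gives (T2).

The walks $L_v$ that contain a given node $u$ are consecutive in the list. Two neighboring walks among them differ by one inserted excursion. Take a visit to $u$ in the shorter walk and the corresponding visit in the longer one. Their distance in the concatenation equals the length of one of the two walks, so it is at most $10c$. Visits within a single $L_v$ are also at most $10c$ apart. This gives (T1). ∎

## D Indistinguishable Pairs

Let $F$ be 2-connected. Following [4], define a graph $F^0$ whose nodes are the pairs $(u,S)$, where $u\in V(F)$ and $S$ is a set of edges at $u$ of even size. Join $(u,S)$ and $(v,T)$ if $uv\in E(F)$ and $uv\notin S\triangle T$.

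For an edge $e$, the graph $F^e$ is defined in the same way, except that for $uv=e$ we require $uv\in S\triangle T$. We say that $e$ is *twisted*. The nodes with first coordinate $u$ form the *fiber* over $u$.

For an even set $A$ of edges at $u$, the *flip* $(u,S)\mapsto(u,S\triangle A)$ toggles the twist of each edge in $A$. We need three standard properties.

- **(P1)** Suppose a path joins an end of $e$ to an end of $e'$. Flipping along the path gives a fiber-preserving isomorphism $F^{e'}\to F^e$. It is the identity over all nodes off the path. We fix one edge $e$ and write $F^1=F^e$.
- **(P2)** In both $F^0$ and $F^1$, fiber-preserving automorphisms act transitively on each fiber. Indeed, any two edges at $u$ lie on a common cycle, and flipping by the two cycle edges at every node of that cycle is an automorphism.
- **(P3)** For $uv\in E(F)$, every node over $u$ has exactly $2^{d(v)-2}$ neighbors over $v$, in both graphs.

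**Lemma D.1** (cf. [16]). We have $\hom(F,F^0)>\hom(F,F^1)$. If $H$ has fewer edges than $F$, then $\hom(H,F^0)=\hom(H,F^1)$.

*Proof.* Group homomorphisms by their projection $\pi:H\to F$. The lifts of $\pi$ are the solutions of a linear system over $\mathbb F_2$. The two systems have the same coefficient matrix, and the one for $F^0$ is homogeneous. So $\pi$ has at least as many lifts to $F^0$ as to $F^1$.

The identity of $F$ has the lift $u\mapsto(u,\emptyset)$ to $F^0$. A lift $u\mapsto(u,S_u)$ to $F^1$ would make $\sum_u|S_u|$ odd, which is impossible. This proves the strict inequality.

If $H$ has fewer edges than $F$, every $\pi$ misses some edge $e$. Its lifts to $F^0$ and to $F^e$ then coincide, and (P1) finishes the proof. ∎

Call a walk $(u_0,\dots,u_m)$ in $F$ *evadable* if there are nodes $z_0,\dots,z_m$ such that

- $z_t\notin\{u_j:t-s\le j\le t\}$ for all $t$, and
- for $t<m$, some path from $z_t$ to $z_{t+1}$ avoids $\{u_j:t-s<j\le t\}$.

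**Lemma D.2.** Suppose every walk in $F$ with at most $\min(\ell+1,R+s)$ positions is evadable. Then every $(s,\ell)$-network with receptive field $R$ has the same output on $F^0$ and $F^1$. This holds even if each node carries its fiber as an attribute.

*Proof.* Fix an evadable walk. We first construct a bijection between its lifts to $F^0$ and to $F^1$ that preserves the equality and adjacency indicators.

Choose an edge $e_t$ at each $z_t$, and a fiber-preserving isomorphism $\theta_0:F^{e_0}\to F^1$. Obtain $\theta_{t+1}:F^{e_{t+1}}\to F^1$ by composing $\theta_t$ with the isomorphism of (P1) for the path from $z_t$ to $z_{t+1}$. Then $\theta_t$ and $\theta_j$ agree over $u_j$ whenever $j\le t\le j+s$.

Send each sequence $(w_t)$, with $w_t$ over $u_t$, to $(\theta_t(w_t))$. This is a bijection on such sequences. Let $j<t\le j+s$. Neither $u_j$ nor $u_t$ equals $z_t$, so $w_j$ and $w_t$ have the same equality and adjacency relation in $F^0$ as in $F^{e_t}$. That is also the relation of $\theta_t(w_j)=\theta_j(w_j)$ and $\theta_t(w_t)$ in $F^1$. Since $s\ge1$, walks correspond to walks, and their indicators agree.

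We now show by induction on the layers that embeddings depend only on the fiber and are the same in both graphs. By (P2), the numerator and denominator in (1) are constant on each fiber. It therefore suffices to compare their sums over a fiber.

Group the terms by the position $i$ and the projected walk. By (P3), the weight $\omega(W)$ depends only on the projection. The value $f(X_W)[i]$ depends only on the fibers and indicators of a segment with at most $\min(\ell+1,R+s)$ positions. Our bijection matches the lifts of this segment. By (P3), each of them extends to the same number of lifts of the whole walk. Hence the sums agree.

Local message passing preserves the induction hypothesis by (P3). Global steps and the readout receive equal multisets. ∎

**Remark D.3.** For $s\ge2$, the lemma also holds when (1) runs over non-backtracking walks, with either uniform or random-walk weights. The bijection preserves the indicator of $w_t=w_{t-2}$. The weight of a walk and the number of non-backtracking extensions of a segment still depend only on the projection.

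The hypothesis of Lemma D.2 holds in each of the following cases.

- **(E1)** $F=K_k$ with $k\ge s+2$. Choose any $z_t$ outside the at most $s+1$ forbidden nodes. Then $z_t$ and $z_{t+1}$ are equal or adjacent, and both avoid $\{u_j:t-s<j\le t\}$.
- **(E2)** $F=C_c$ with $c\ge s+2$. Choose $z_t$ in the same way. The set $\{u_j:t-s<j\le t\}$ is an arc, so its complement is connected.
- **(E3)** $|F|>R+s$. Each relevant walk misses a node, and we keep $z_t$ at that node.
- **(E4)** $F=K_{2,t}$ with $2t-2>\ell$. Visiting all $t$ middle nodes takes at least $2t-2$ steps, so again each relevant walk misses a node.

## E Proofs of the Expressivity Theorems

*Proof of Theorem 4.3.* (a) By Theorem 4.2(a), every connected graph with at most $s+1$ nodes has an $s$-trace of length at most $6s-2$. Apply Lemma A.1 in parallel channels to all graphs with at most $s+1$ nodes, and then apply Fact 3.1.

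(b) Take $K_k^0$ and $K_k^1$. They are indistinguishable by Lemma D.2 and (E1). By Lemma D.1, $K_k$ is the only graph with at most $k$ nodes whose homomorphism counts into them differ. By Fact 3.1, every induced count on $k$ nodes differs. ∎

*Proof of Theorem 4.4.* Let $k\le\lfloor\ell/2\rfloor+3$, and let $B$ be biconnected with $j\le k$ nodes. If $j\le4$, then $B$ has a Hamiltonian path, of length at most 3.

If $j\ge5$, then $B$ has a cycle of length at least 4, and hence a path with four edges. Extend this path to a spanning tree. Traversing the path once and every other tree edge twice covers $B$ in $2j-6\le\ell$ steps.

Since $s\ge\ell$, these covering walks are $s$-traces. Lemma A.1 and Fact 3.1 give all induced counts on at most $k$ nodes.

Now let $k\ge\lfloor\ell/2\rfloor+4$ and $F=K_{2,k-2}$. Then $2k-6>\ell$, so $F^0$ and $F^1$ are indistinguishable by (E4). By Lemma D.1 and Fact 3.1, some induced count on at most $k$ nodes differs between them. ∎

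**Remark E.1.** The subgraph test of [5] compares sets of subgraphs, not counts. Both lower bounds apply to that weaker test.

For Theorem 4.3(b), a $k$-clique in $K_k^1$ would be a lift of the identity, so only $K_k^0$ contains one.

For Theorem 4.4, use a binary attribute to mark the nodes over the two hubs of $F=K_{2,k-2}$. Each marked node has exactly one neighbor in each middle fiber, and distinct nodes over the same hub have different neighborhoods. A copy of $F$ with marked hubs is therefore a lift of the identity, and only $F^0$ contains one.

*Proof of Theorem 4.5.* Each block of $F$ is an edge or is covered by Theorem 4.2(b), so Lemma A.1 gives (a). Part (b) follows from Lemmas D.1 and D.2 with (E2). ∎

*Proof of Theorem 4.6.* (a) The class contains every cycle that occurs in one of its members, so Theorem 4.5 gives both directions and both bounds. If there are no cycles, every block is an edge, and window 1 suffices by Lemma A.1.

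(b) Suppose all blocks have at most $b\ge2$ nodes. Theorem 4.2(a) and Lemma A.1 apply with $s=b-1$, $\ell=6s$ and $R=\ell+1$. If the blocks have unbounded size, then for any $s$ and $R$ the class contains a 2-connected graph $F$ with $|F|>R+s$. By Lemmas D.1 and D.2 with (E3), no network with window $s$ and receptive field $R$ computes $\hom(F,\cdot)$. ∎
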